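# Minimax Mixed Matrix Completion under Informative Cluster Sampling with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Survey data are collected with unequal probabilities, in clusters, and often by rules that depend on the answers. We study the recovery of a low-rank parameter matrix from such data when the answers are of mixed types and partly missing. The design may depend on all answers and response indicators in the population, subject to a standard bound on joint inclusion probabilities. The weights may be arbitrarily unequal, and both answers and non-response may be arbitrarily dependent within a cluster and a questionnaire module. We propose an estimator built from nested convex programs that does not require the rank, and we bound its risk by an explicit function of the design with no logarithmic factor. For every non-informative design in our class, we prove a matching minimax lower bound. In the special case of independent entries, the result improves the main bound of Mao, Wang, Wang and Yang (2024) by a factor of the smallest response probability and, in expectation, by a further logarithmic factor.

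## 1 Introduction

Much of what is known about a population comes from sample surveys, and almost every survey has unanswered items. With subjects in rows and questions in columns, filling these gaps is a matrix completion problem with three unusual features. The rows carry weights that may differ by orders of magnitude. Subjects in one cluster give similar answers and skip the same questions. Finally, selection may be informative, meaning that the chance of sampling a row depends on the answers it contains.

Nuclear norm methods are well understood for independently observed entries (Koltchinskii et al., 2011; Negahban and Wainwright, 2012; Klopp, 2014), including entries of mixed types (Alaya and Klopp, 2019; Robin et al., 2020). Klopp (2015) and Liu and Weng (2024) removed the logarithmic gap to the minimax rate under nearly uniform sampling. More recent work treats side information (Agarwal et al., 2026), inference in generalized factor models (Huang and Gu, 2026) and informative missingness of entries (Chen et al., 2026). These papers do not study the selection of rows by a survey design. Clémençon et al. (2016) studied weighted risk minimization under negatively associated designs, but not matrix recovery.

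The closest work is Mao et al. (2024), which builds on Mao et al. (2019). It considers $n$ sampled subjects with comparable weights, $L$ questions, covariates $\mathbf X$, and response probabilities at least $p_{\min}$. Its Theorem 1 bounds the mean squared error for the parameter matrix $\mathbf Z^*$. For every admissible tuning parameter, that bound is at least of order

$$
\frac{\operatorname{rank}([\mathbf X,\mathbf Z^*])\,\log(n+L)}{p_{\min}^2\,(n\wedge L)}. \tag{1}
$$

The bound involves neither the clusters nor the joint inclusion probabilities. Section 4 shows that these matter once entries are dependent or selection is informative. We therefore read it as a result for entries that follow the model independently given the sample.

This paper determines how the design affects the error. Suppose that cluster $c$ has population share $A_c$, inclusion probability $\pi_c$ and response probabilities at least $p_c$, and that the questionnaire has $M$ independent modules. For rank $r$ and any non-informative design in our class, the minimax risk is of order

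$$
\max\Big\{\sum_c A_ct_c:\ 0\le t_c\le 1,\ \sum_c\pi_cp_ct_c\le r\Big\}+\sum_cA_c\min\Big\{1,\frac r{p_cM}\Big\}. \tag{2}
$$

The first term is the largest share of the population that can lie in clusters expected to supply only $r$ independent answers per question. The upper bound extends to informative designs with no additional bias term. In the setting of (1), the risk is at most a constant times $r/\{p_{\min}(n\wedge L)\}$.

The main observation is that, when the survey weights are placed inside the nuclear norm, the stochastic error becomes a convex and increasing function of those weights. Together with a covering lemma of Li (2026), this lets us compare the actual survey with a non-informative one that takes at most one subject per cluster and one question per module.

Notation. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and entrywise maximum norms, and $\circ$ for the entrywise product. Let $[\![n]\!]=\{1,\dots,n\}$, and let $\mathbf D_v$ be the diagonal matrix with diagonal $v$. For nonnegative row weights $v$ and a matrix $\mathbf B$ with $L$ columns, put

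$$
\|\mathbf B\|_v=L^{-1/2}\|\mathbf D_v^{1/2}\mathbf B\|_F,\qquad \|\mathbf B\|_{*,v}=L^{-1/2}\|\mathbf D_v^{1/2}\mathbf B\|_*.
$$

## 2 Methodology

### 2.1 Problem Formulation

The population $[\![N]\!]$ is partitioned into clusters $U_1,\dots,U_K$, and $c(i)$ denotes the cluster of subject $i$. The questions $[\![L]\!]$ are partitioned into modules $Q_1,\dots,Q_M$. Clusters and modules may be singletons. Subject $i$ has a fixed covariate $\boldsymbol x_i$ and a fixed share $a_i>0$, where $\sum_ia_i=1$. The usual choice is $a_i=1/N$. Let $A_c=\sum_{i\in U_c}a_i$.

Let $R_{ij}$ indicate that subject $i$ would answer question $j$, and let $p_{ij}=\mathbb P(R_{ij}=1)$. Given $R_{ij}=1$, the answer $y_{ij}$ has density

$$
h_j(y)\exp\{yz^*_{ij}-g_j(z^*_{ij})\}.
$$

Each pair $(g_j,h_j)$ belongs to one of $S$ exponential families, such as the Bernoulli, Poisson or Gaussian. The matrix $\mathbf Z^*=(z^*_{ij})\in\mathbb R^{N\times L}$ is nonrandom.

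Let $\mathcal F$ consist of all the $(y_{ij},R_{ij})$ together with any design variables. Given $\mathcal F$, the design draws a set $\mathcal S\subset[\![K]\!]$ of clusters and subsamples $s_c\subset U_c$, with $\mathcal S,s_1,\dots,s_K$ conditionally independent. Subject $i$ is sampled, written $I_i=1$, if $c(i)\in\mathcal S$ and $i\in s_{c(i)}$. The probabilities

$$
\pi_c=\mathbb P(c\in\mathcal S\mid\mathcal F),\qquad \pi_{i|c}=\mathbb P(i\in s_c\mid\mathcal F)
$$

are positive and are known for the sampled subjects. The design is non-informative if its conditional law does not depend on $\mathcal F$. For $i\in U_c$, the Horvitz–Thompson weight is $w_i=a_iI_i/(\pi_c\pi_{i|c})$. Our loss is

$$
\|\widehat{\mathbf Z}-\mathbf Z^*\|_w^2=\frac1L\sum_{i,j}w_i(\widehat z_{ij}-z^*_{ij})^2,
$$

which involves only the sampled rows.

As in Mao et al. (2024), response probabilities may be fitted by logistic regression within $H$ fixed strata. Put $\tilde{\boldsymbol x}_i=(1,\boldsymbol x_i^{\rm T})^{\rm T}$. For $i$ in stratum $h$, define working and fitted probabilities by

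$$
\operatorname{logit}q_{ij}=\tilde{\boldsymbol x}_i^{\rm T}\boldsymbol\zeta_{j,h},\qquad \operatorname{logit}\widehat p_{ij}=\tilde{\boldsymbol x}_i^{\rm T}\widehat{\boldsymbol\zeta}_{j,h}.
$$

Here $\boldsymbol\zeta_{j,h}$ is nonrandom, and $\widehat{\boldsymbol\zeta}_{j,h}$ may be any function of the data. For a constant $b\ge1$, the fit enters our results only through the event

$$
\mathcal E=\Big\{\max_{i:I_i=1}\|\tilde{\boldsymbol x}_i\|\cdot\max_j\Big(\sum_h\|\widehat{\boldsymbol\zeta}_{j,h}-\boldsymbol\zeta_{j,h}\|^2\Big)^{1/2}\le b\Big\}.
$$

Thus the fit needs a bounded error, but neither consistency nor sample splitting. One may instead use any nonrandom $\widehat p_{ij}=q_{ij}\in(0,1]$, in which case $\mathcal E$ is the whole sample space.

### 2.2 Estimation Algorithm

Let $p_c\in(0,1]$ be a known, nonrandom lower bound for the response probabilities in cluster $c$. Define the difficulty of cluster $c$ as

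$$
\lambda_c=\max\Big\{\frac{A_c}{\pi_cp_c},\ \kappa_c\Big\},\qquad \kappa_c=\frac1M\sum_{c'=1}^K\frac{A_{c'}}{p_c\vee p_{c'}}.
$$

For $\lambda>0$, let $v^\lambda_i=w_i\mathbf 1\{\lambda_{c(i)}\le\lambda\}$. On the rows with $v_i^\lambda>0$, define

$$
\widehat{\mathbf Z}^{\lambda}\in\operatorname*{arg\,min}_{\|\mathbf Z\|_\infty\le\beta}\ \frac1L\sum_{i,j}v^\lambda_i\frac{R_{ij}}{\widehat p_{ij}}\{g_j(z_{ij})-y_{ij}z_{ij}\}+C_0\sqrt\lambda\,\|\mathbf Z\|_{*,v^\lambda}, \tag{3}
$$

where $\beta$ bounds the entries of $\mathbf Z^*$. Weighted nuclear norms were used for non-uniform sampling of entries by Negahban and Wainwright (2012), among others.

**Algorithm 1.**

1. Compute $\widehat p_{ij}$, and compute $k(c)=\lceil\log_2\lambda_c\rceil$ for each $c\in\mathcal S$.
2. For each distinct value $k$ among the $k(c)$, solve (3) with $\lambda=2^k$.
3. For each sampled subject $i\in U_c$, take row $i$ of $\widehat{\mathbf Z}$ from the fit with $\lambda=2^{k(c)}$.

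Each cluster is therefore completed from clusters that are at most twice as difficult, so a few very large weights cannot spoil the other rows. The algorithm solves at most $|\mathcal S|$ convex programs and does not use the rank. A single program suffices if $A_c/\pi_c$ and $p_c$ do not vary with $c$.

## 3 Theoretical Guarantee

This section gives an upper bound for Algorithm 1 and a matching lower bound. We use the following assumptions.

**Assumption 1.** Almost surely, $\mathbb P(T\subset\mathcal S\mid\mathcal F)\le\prod_{c\in T}(b\pi_c)$ for all $T\subset[\![K]\!]$, and $\sum_{i\in s_c}a_i/\pi_{i|c}\le bA_c$ for all $c$.

**Assumption 2.** The $KM$ blocks $\{(y_{ij},R_{ij}):i\in U_c,\ j\in Q_m\}$ are independent, and $|Q_m|\le bL/M$ for all $m$.

**Assumption 3.** For all $i,j$, we have $p_{ij}\ge p_{c(i)}$ and $b^{-1}\le p_{ij}/q_{ij}\le b$.

**Assumption 4.** We have $\|\mathbf Z^*\|_\infty\le\beta$ and $\operatorname{rank}(\mathbf Z^*)\le r$, where $r\ge 1$ is an integer.

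**Assumption 5.** For some $\epsilon>0$ and all $j$, we have $0<L_\beta\le g_j''\le U_\beta$ on $[-\beta-\epsilon,\beta+\epsilon]$.

The first part of Assumption 1 holds with $b=1$ for every negatively associated design. This includes Poisson, simple random, rejective, Sampford and pivotal sampling (see Brändén and Jonasson, 2012), and their stratified versions. The second part holds with $b=1$ for single-stage designs. For equal shares, it also holds with $b=1$ under stratified simple random subsampling, even when the substrata are formed from the answers. Nothing is assumed about the ratios of the $\pi_c$ or about how they depend on $\mathcal F$.

Assumption 2 allows any dependence inside a block. For example, a whole cluster may skip a whole module. Assumption 3 requires the response model to be correct only up to a constant factor. Assumptions 4 and 5 are standard.

Define

$$
\psi_1=\inf_{\lambda>0}\Big\{r\lambda+\mathbb E\sum_c(A_c-\lambda\pi_cp_c)_+\Big\},\qquad \psi_2=\sum_cA_c\min\Big\{1,\frac r{p_cM}\Big\}.
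$$

When the $\pi_c$ are nonrandom, linear programming duality shows that $\psi_1$ is the first term of (2).

**Theorem 1.** *Let Assumptions 1–5 hold, and let $C_0$ be a sufficiently large constant depending only on $(b,\beta,\epsilon,L_\beta,U_\beta)$. There is a constant $C$, depending only on these quantities and $C_0$, such that for all nonrandom $\lambda>0$ and $x\ge0$,*

$$
\mathbb P\Big(\mathcal E\cap\Big\{\|\widehat{\mathbf Z}-\mathbf Z^*\|_w^2>C(r+x)\lambda+4\beta^2\sum_{i:\lambda_{c(i)}>\lambda}w_i\Big\}\Big)\le e^{-x}. \tag{4}
$$

*Moreover,*

$$
\mathbb E\big(\|\widehat{\mathbf Z}-\mathbf Z^*\|_w^2\,\mathbf 1_{\mathcal E}\big)\le C(\psi_1+\psi_2). \tag{5}
$$

*Proof.* Throughout, $C$ may change from line to line.

*Step 1: the stochastic terms.* Consider an array of random functions $\phi_{ij}:[-1,1]\to\mathbb R$, where $\phi_{ij}$ is determined by $(y_{ij},R_{ij})$. Call it *regular* if $\phi_{ij}(0)=0$, $\mathbb E\phi_{ij}(z)=0$ for all $z$, and $\phi_{ij}$ has a Lipschitz constant $\xi_{ij}$ satisfying

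$$
\mathbb E\,\xi_{ij}^k\le\frac{k!}{24}\,p_{c(i)}^{1-k},\qquad k=1,2,\dots. \tag{6}
$$

Fix $\lambda>0$ and write $v=v^\lambda$. Lemma S5 gives absolute constants $C_1,C_3$ with the following property. For $t=2C_1b\sqrt\lambda$, every regular array and every $y\ge0$,

$$
\mathbb P\Big[\sup_{\|\mathbf B\|_\infty\le1}\Big\{\frac1L\sum_{i,j}v_i\phi_{ij}(B_{ij})-t\|\mathbf B\|_{*,v}\Big\}>C_3b^2\lambda(1+y)\Big]\le e^{-y}. \tag{7}
$$

Let $e_{ij}=y_{ij}-g_j'(z^*_{ij})$. We apply (7) to

$$
\phi^{(1)}_{ij}(z)=\frac{R_{ij}e_{ij}z}{\sigma},\qquad \phi^{(2)}_{ij}(z)=\Big(\frac1{q_{ij}}-1\Big)\phi^{(1)}_{ij}(z),\qquad \phi^{(3)}_{ij}(z)=\Big(1-\frac{R_{ij}}{p_{ij}}\Big)\frac{z^2}{\sigma}.
$$

Assumption 5 gives $\mathbb E\{\exp(\pm\epsilon e_{ij})\mid R_{ij}=1\}\le\exp(U_\beta\epsilon^2/2)$. Hence

$$
\mathbb E|R_{ij}e_{ij}/q_{ij}|^k\le2e^{U_\beta\epsilon^2/2}k!\,(b/\epsilon)^kp_{ij}^{1-k}.
$$

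Also $\mathbb E|1-R_{ij}/p_{ij}|^k\le2p_{ij}^{1-k}$. All three arrays are therefore regular for a large enough constant $\sigma$. Let $F\ge 0$ be the largest of the three corresponding suprema in (7).

*Step 2: the fitted probabilities.* We work on $\mathcal E$ and on the rows with $v_i>0$. Let $\delta_{ij}=\operatorname{logit}\widehat p_{ij}-\operatorname{logit}q_{ij}$, with $\delta_{ij}=0$ if no model is fitted, and let $\Gamma_{ij}=e^{-\delta_{ij}}$. Then $|\delta_{ij}|\le b$ and

$$
\frac1{\widehat p_{ij}}=1+\Big(\frac1{q_{ij}}-1\Big)\Gamma_{ij}\ge\frac{e^{-b}}{b\,p_{ij}}. \tag{8}
$$

Stacking the coefficient errors over strata gives $\boldsymbol\delta=\mathbf P\mathbf Q^{\rm T}$, where the largest row norms of $\mathbf P$ and $\mathbf Q$ have product at most $b$. For unit vectors $f,f'$,

$$
\|\boldsymbol\delta\circ(ff'^{\rm T})\|_*\le\|\mathbf D_f\mathbf P\|_F\|\mathbf D_{f'}\mathbf Q\|_F\le b.
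$$

By the singular value decomposition, $\|\boldsymbol\delta\circ\mathbf B\|_*\le b\|\mathbf B\|_*$ for every $\mathbf B$. Expanding the exponential entrywise yields

$$
\|\boldsymbol\Gamma\circ\mathbf B\|_{*,v}\le e^b\|\mathbf B\|_{*,v}. \tag{9}
$$

*Step 3: a single fit.* Let $\boldsymbol\Delta=\widehat{\mathbf Z}^\lambda-\mathbf Z^*$, with zero rows where $v_i=0$. Evaluate the first and third suprema at $\boldsymbol\Delta/(2\beta)$, and the second at $\boldsymbol\Gamma\circ\boldsymbol\Delta/(2\beta e^b)$. By (8) and (9),

$$
\frac1L\sum_{i,j}v_i\frac{R_{ij}}{\widehat p_{ij}}e_{ij}\Delta_{ij}\le\sigma(1+e^b)\big(2\beta F+t\|\boldsymbol\Delta\|_{*,v}\big),
$$

$$
\frac1L\sum_{i,j}v_i\frac{R_{ij}}{p_{ij}}\Delta_{ij}^2\ge\|\boldsymbol\Delta\|_v^2-2\beta\sigma\big(2\beta F+t\|\boldsymbol\Delta\|_{*,v}\big).
$$

Since $\mathbf Z^*$ is feasible in (3), Assumption 5 gives

$$
\frac{L_\beta}{2L}\sum_{i,j}v_i\frac{R_{ij}}{\widehat p_{ij}}\Delta_{ij}^2\le\frac1L\sum_{i,j}v_i\frac{R_{ij}}{\widehat p_{ij}}e_{ij}\Delta_{ij}+C_0\sqrt\lambda\big(\|\mathbf Z^*\|_{*,v}-\|\widehat{\mathbf Z}^\lambda\|_{*,v}\big).
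$$

Put $\mu=L_\beta e^{-b}/(2b)$, and take $C_0\ge2C_1b\sigma(1+e^b+2\beta\mu)$. The last three displays and (8) imply

$$
\mu\|\boldsymbol\Delta\|_v^2\le CF+C_0\sqrt\lambda\big(\|\boldsymbol\Delta\|_{*,v}+\|\mathbf Z^*\|_{*,v}-\|\mathbf Z^*+\boldsymbol\Delta\|_{*,v}\big).
$$

We now use the usual decomposition of the nuclear norm. Let $\mathbf A$ have rank at most $r$. Write $\mathbf B=\mathbf B_1+\mathbf B_2$, where $\mathbf B_2$ is $\mathbf B$ projected off both the column and row spaces of $\mathbf A$. Then $\operatorname{rank}(\mathbf B_1)\le2r$, $\|\mathbf B_1\|_F\le\|\mathbf B\|_F$ and $\|\mathbf A+\mathbf B_2\|_*=\|\mathbf A\|_*+\|\mathbf B_2\|_*$. Therefore

$$
\|\mathbf B\|_*+\|\mathbf A\|_*-\|\mathbf A+\mathbf B\|_*\le2\|\mathbf B_1\|_*\le2\sqrt{2r}\,\|\mathbf B\|_F.
$$

Applying this to $\mathbf D_v^{1/2}\mathbf Z^*$ and $\mathbf D_v^{1/2}\boldsymbol\Delta$ gives $\mu\|\boldsymbol\Delta\|_v^2\le CF+2C_0\sqrt{2r\lambda}\,\|\boldsymbol\Delta\|_v$. Hence $\|\boldsymbol\Delta\|_v^2\le C(r\lambda+F)$, and (7) yields

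$$
\mathbb P\big(\mathcal E\cap\{\|\widehat{\mathbf Z}^\lambda-\mathbf Z^*\|_{v^\lambda}^2>C(r+y)\lambda\}\big)\le3e^{-y}. \tag{10}
$$

*Step 4: combining the fits.* Given $\lambda$, let $k_*=\lceil\log_2\lambda\rceil$. For $l=0,1,\dots$, apply (10) at level $2^{k_*-l}$ with $y=x+l+2$. The failure probabilities sum to less than $e^{-x}$. Every sampled cluster with $\lambda_c\le\lambda$ takes its rows from one of these fits. On $\mathcal E$ and outside the failure events, such clusters contribute at most

$$
C\sum_{l\ge0}(r+x+l+2)2^{k_*-l}\le C(r+x)\lambda
$$

to the loss. Every other entry has squared error at most $4\beta^2$. This proves (4).

To prove (5), fix $\lambda'>0$ and take $\lambda=\max\{2\lambda',\psi_2/r\}$. We have $\mathbb E(\sum_{i\in U_c}w_i\mid\mathcal F)=A_c$, so integrating (4) bounds the left side of (5) by

$$
Cr\lambda+4\beta^2\,\mathbb E\sum_cA_c\mathbf 1\{\lambda_c>\lambda\}.
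$$

If $A_c>2\lambda'\pi_cp_c$, then $A_c\le2(A_c-\lambda'\pi_cp_c)_+$. Next,

$$
\frac{\psi_2}r=\frac1M\sum_{c'}\frac{A_{c'}}{(r/M)\vee p_{c'}}.
$$

Thus $\kappa_c>\psi_2/r$ forces $p_c<r/M$, and such clusters have total share at most $\psi_2$. The risk in (5) is therefore at most

$$
C\Big\{r\lambda'+\mathbb E\sum_c(A_c-\lambda'\pi_cp_c)_++\psi_2\Big\}.
$$

Taking the infimum over $\lambda'$ completes the proof. ∎

To compare with (1), suppose that the entries follow the model independently given a sample of size $n$. Condition on the sample and regard it as a census, with $a_i=1/n$, singleton clusters and modules, and $p_c=p_{\min}$. Assumptions 1 and 2 then hold whatever the original design was, and $\lambda_c=1/\{p_{\min}(n\wedge L)\}$ for all $c$. Theorem 1 gives the following.

**Corollary 1.** *In this setting, under Assumptions 3–5,*

$$
\mathbb E\Big(\frac{\|\widehat{\mathbf Z}-\mathbf Z^*\|_F^2}{nL}\mathbf 1_{\mathcal E}\Big)\le\frac{Cr}{p_{\min}(n\wedge L)}.
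$$

*Also, with probability at least $1-(n+L)^{-1}-\mathbb P(\mathcal E^c)$,*

$$
\frac{\|\widehat{\mathbf Z}-\mathbf Z^*\|_F^2}{nL}\le\frac{C\{r+\log(n+L)\}}{p_{\min}(n\wedge L)}.
$$

Compared with (1), one power of $p_{\min}$ is gained. The logarithm disappears in expectation and is only additive in the tail bound. No condition on the weights or on the sample size is needed.

**Remark 1.** Mao et al. (2024) leave the first-stage error in their bound as a random quantity. In the setting of Corollary 1, $\mathbb P(\mathcal E^c)$ is easy to control. Suppose that the logistic model is correct, $p_{\min}\le p_{ij}\le1-p_{\min}$, $\|\boldsymbol x_i\|\le1$, and the slopes have norm at most $B$. Use maximum likelihood with the slopes restricted to this ball.

For one question and a stratum with $n_h$ sampled subjects, let $\bar R$ be the response rate and $\bar p$ its mean. The true intercept is within $B$ of $\operatorname{logit}\bar p$. By the score equation, the fitted intercept is within $B$ of $\operatorname{logit}\bar R$. Chernoff's bounds for $\bar R$ and $1-\bar R$ show that these two logits differ by at most $\log4$, except with probability $4e^{-n_hp_{\min}/8}$. Hence, for $b\ge\sqrt{2H}(4B+2)$,

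$$
\mathbb P(\mathcal E^c)\le4HL\exp\big(-p_{\min}\min_hn_h/8\big).
$$

The next theorem shows that (5) cannot be improved for any single non-informative design.

**Theorem 2.** *Fix a non-informative design satisfying Assumption 1. Fix also the shares, the numbers $p_c$, modules with $|Q_m|\le bL/M$, and exponential families satisfying Assumption 5. Let $\mathcal P$ be the set of population laws that satisfy Assumptions 2 and 4 and have $p_{ij}=p_{c(i)}$. Then*

$$
\inf_{\widetilde{\mathbf Z}}\ \sup_{\mathcal P}\ \mathbb E\|\widetilde{\mathbf Z}-\mathbf Z^*\|_w^2\ge c_0(\psi_1+\psi_2),
$$

*where the infimum is over all estimators and $c_0>0$ depends only on $(b,\beta,U_\beta,S)$. Consequently, Algorithm 1 with $\widehat p_{ij}=p_{c(i)}$ is minimax rate optimal over $\mathcal P$.*

*Proof.* We use Assouad's method (Tsybakov, 2009, Chapter 2). Choose numbers $t_c\in[0,1]$ and a label $\ell(c,m)$ for each block. Attach independent uniform signs $\theta_\ell$ to the labels, and set

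$$
z^*_{ij}=\gamma\sqrt{t_c}\,\theta_{\ell(c,m)}\quad(i\in U_c,\ j\in Q_m),\qquad\gamma^2=\min\Big\{\beta^2,\frac1{12SU_\beta b^2}\Big\}.
$$

Generate the blocks independently. Within a block, all entries share one Bernoulli$(p_c)$ response indicator. Independently of it, all entries from the same exponential family share one draw from that family.

Condition on the sample and on all signs except $\theta_\ell$. Within one family, the Kullback–Leibler divergence between parameters $z$ and $z'$ is at most $U_\beta(z-z')^2/2$. The divergence between the two possible laws of the data is therefore at most $2SU_\beta\gamma^2J_\ell$, where

$$
J_\ell=\sum_{(c,m):\,\ell(c,m)=\ell}p_ct_c\mathbf 1\{c\in\mathcal S\}.
$$

By the two-point testing bound and Pinsker's inequality, each sampled entry of block $(c,m)$ has conditional Bayes risk at least

$$
\tfrac12\gamma^2t_c\big\{1-(SU_\beta\gamma^2J_{\ell(c,m)})^{1/2}\big\}.
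$$

Suppose that

$$
\mathbb E(J_{\ell(c,m)}\mid c\in\mathcal S)\le3b^2\quad\text{for all }c,m. \tag{11}
$$

We have $\mathbb E(\sum_{i\in U_c}w_i\mid\mathcal S)=A_c\mathbf 1\{c\in\mathcal S\}/\pi_c$. Jensen's inequality then shows that the Bayes risk is at least $\frac14\gamma^2\sum_cA_ct_c$. It remains to give two constructions of rank at most $r$ that satisfy (11).

First, let $(t_c)$ attain the maximum in (2). The loads $\pi_cp_ct_c$ are at most 1 and sum to at most $r$. Assign each cluster in turn to the least loaded of $r$ groups, so that every group has load at most 2. Label block $(c,m)$ by the pair (group of $c$, $m$). The rows in a group are multiples of one vector, so the rank is at most $r$. Assumption 1 gives $\mathbb P(c'\in\mathcal S\mid c\in\mathcal S)\le b^2\pi_{c'}$ for $c'\ne c$. The left side of (11) is thus at most $1+2b^2$, and we obtain the lower bound $\gamma^2\psi_1/4$.

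Second, let $r'=r\wedge M$, and split the modules into $r'$ groups of at most $2M/r'$ modules each. Label block $(c,m)$ by the pair ($c$, group of $m$), and take

$$
t_c=\min\{1,r'/(p_cM)\}=\min\{1,r/(p_cM)\}.
$$

There are at most $r'$ distinct columns, and $J_\ell\le2$. This gives the lower bound $\gamma^2\psi_2/4$. The theorem follows with $c_0=\gamma^2/8$. ∎

## 4 Synthetic Examples

We work out three examples, each with $a_i=1/N$ and $p_c=p$.

**Example 1 (clusters).** Select $k$ clusters with probability proportional to size, so that $\pi_c=kA_c$, by a non-informative design satisfying Assumption 1. Then $\psi_1=\min\{1,r/(pk)\}$, and the minimax risk is of order

$$
\min\Big\{1,\frac r{p\,(k\wedge M)}\Big\}.
$$

The number of sampled clusters replaces the number of subjects, so (1) can fail under within-cluster dependence. By Theorem 1, the same upper bound holds for every informative design satisfying Assumption 1 with $\pi_c\ge kA_c/b$.

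**Example 2 (unbounded weights).** Take singleton clusters and modules. Use Poisson sampling with $\pi_i=(1+\nu)(n/N)(i/N)^\nu$, where $0<\nu<1$ is fixed and $r/p\le n\le L\wedge(N/2)$. The expected sample size is of order $n$. The maximum in (2) is attained by filling the smallest indices first, and the first $xN$ subjects have total load of order $npx^{1+\nu}$. The minimax risk is therefore of order

$$
\{r/(np)\}^{1/(1+\nu)}.
$$

This is polynomially slower than $r/(np)$, although the usual design effect of the weights, $nN^{-2}\sum_i\pi_i^{-1}$, stays bounded.

**Example 3 (first-order probabilities do not suffice).** Take singleton clusters and modules, Bernoulli answers and full response. Let $\theta$ be uniform on $\{\pm1\}^L$, let $\pi\le2^{-L}$, and put

$$
\Lambda_\theta(\boldsymbol y)=\prod_j\{1+\theta_j(2y_j-1)\tanh(\beta/2)\}.
$$

In a first survey, $\mathbf Z^*=\mathbf 0$. The design draws $\theta$ and then includes subjects independently with probabilities $\pi\Lambda_\theta(\boldsymbol y_i)$. Since $\mathbb E_\theta\Lambda_\theta\equiv1$, every inclusion probability equals $\pi$. In a second survey, $\mathbf Z^*=\beta\mathbf 1\theta^{\rm T}$ and subjects are included independently with probability $\pi$.

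Given $\theta$, in both surveys each subject is independently sampled with answers $\boldsymbol y$ with probability $\pi2^{-L}\Lambda_\theta(\boldsymbol y)$. The data therefore have the same law. Moreover,

$$
\|\widetilde{\mathbf Z}\|_w^2+\|\widetilde{\mathbf Z}-\beta\mathbf 1\theta^{\rm T}\|_w^2\ge\frac{\beta^2}2\sum_iw_i,\qquad\mathbb E\sum_iw_i=1.
$$

Hence any estimator that uses the design only through first-order probabilities has risk at least $\beta^2/4$, either in the first survey or in the second for some $\theta$. This holds however large $L$ and $N\pi$ are. The joint inclusion condition in Assumption 1 thus cannot be dropped, even with equal weights.

## 5 Conclusion

We have bounded the error of mixed matrix completion under informative two-stage sampling with arbitrary weights and block dependence. For each non-informative design in our class, the bound is the minimax rate. The lower bound concerns the least favorable dependence within blocks, so faster rates may be possible under weak within-cluster correlation. A particular informative design may also allow faster rates, since its weights can carry information about $\mathbf Z^*$. The constants are not optimized, and we have not studied the method numerically. Bounding $\mathbb P(\mathcal E^c)$ for general informative designs is a separate question about logistic regression, which does not arise when the response probabilities are known up to a constant factor.

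## Supplementary Materials

We prove (7). For a regular array, $v\in\mathbb R_+^N$, $u\in\mathbb R_+^L$ and $t>0$, define

$$
F_t(v,u)=\sup_{\|\mathbf B\|_\infty\le1}\Big\{\sum_{i,j}v_iu_j\phi_{ij}(B_{ij})-t\|\mathbf D_v^{1/2}\mathbf B\mathbf D_u^{1/2}\|_*\Big\}\ge0.
$$

The supremum in (7) is $F_t(v^\lambda,\bar u)$, where $\bar u=(1/L,\dots,1/L)$.

**Lemma S1.** *The function $F_t$ is convex and coordinatewise nondecreasing in each of $v$ and $u$ when the other is fixed. Moreover, $F_{2t}(v+v',u)\le F_t(v,u)+F_t(v',u)$.*

*Proof.* The norm in the definition equals $\operatorname{tr}\{(\mathbf D_u^{1/2}\mathbf B^{\rm T}\mathbf D_v\mathbf B\mathbf D_u^{1/2})^{1/2}\}$. The trace of the square root is concave and increasing on positive semidefinite matrices, so this norm is concave and nondecreasing in $v$. This gives the convexity in $v$ and the last inequality.

Setting $v_i=0$ is equivalent to restricting the supremum to matrices whose $i$th row vanishes. Thus $F_t$ is a convex function of $v_i\ge0$ that is minimized at zero, and so it is nondecreasing. The argument for $u$ is the same. ∎

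The next lemma and its kernel argument are essentially due to Li (2026). We include a proof because we need unequal probabilities and an explicit bound.

**Lemma S2.** *Let $\mathcal S\subset[\![K]\!]$ be random, with $\mathbb P(T\subset\mathcal S)\le\prod_{c\in T}\rho_c$ for all $T$, where $\rho_c\in(0,1]$. Let $\mathcal S^\circ$ contain each $c$ independently with probability $\rho_c$. For every family $\mathcal A$ of subsets of $[\![K]\!]$,*

$$
\mathbb P(\mathcal S\not\subset T\cup T'\text{ for all }T,T'\in\mathcal A)\le2\,\mathbb P(\mathcal S^\circ\notin\mathcal A).
$$

*Proof.* Let $\alpha=\mathbb P(\mathcal S^\circ\in\mathcal A)$. We may assume that $\alpha\ge1/2$. Write the indicator of $\mathcal A$ on $\{0,1\}^K$ as $f(x)=\sum_Tf_T\prod_{c\in T}(x_c-\rho_c)$. Its mean and variance under $\mathcal S^\circ$ give

$$
f_\emptyset=\alpha,\qquad\sum_{T\ne\emptyset}f_T^2\prod_{c\in T}\rho_c(1-\rho_c)=\alpha(1-\alpha).
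$$

For a fixed set $s$, define a signed product measure on pairs $(x,x')$. For $c\notin s$, the coordinates $x_c,x_c'$ are independent Bernoulli$(\rho_c)$. For $c\in s$, the pairs $(1,0),(0,1),(1,1)$ receive masses $1-\rho_c$, $1-\rho_c$ and $2\rho_c-1$.

All marginals are Bernoulli$(\rho_c)$. The integral of $(x_c-\rho_c)(x'_c-\rho_c)$ is $-(1-\rho_c)^2$ for $c\in s$ and is zero otherwise. The integral of $f(x)f(x')$ is therefore

$$
\sum_{T\subset s}(-1)^{|T|}f_T^2\prod_{c\in T}(1-\rho_c)^2.
$$

The measure is supported on pairs whose union contains $s$. The integral thus vanishes if $s$ is not covered by two members of $\mathcal A$, and hence

$$
\alpha^2\mathbf 1\{s\text{ is not covered}\}\le\sum_{\emptyset\ne T\subset s}f_T^2\prod_{c\in T}(1-\rho_c)^2.
$$

Set $s=\mathcal S$ and take expectations. The right side has mean at most $\alpha(1-\alpha)$, so the probability in the lemma is at most $(1-\alpha)/\alpha\le2(1-\alpha)$. ∎

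The following bound avoids the logarithm. Removing heavy rows goes back to Feige and Ofek (2005), and the walk counting is in the style of Füredi and Komlós (1981) and Seginer (2000).

**Lemma S3.** *Let $n\le8M$, and let $\boldsymbol\Omega\in\mathbb R^{n\times M}$ have independent symmetric entries with $\mathbb E\omega_{ij}^2\le1/M$. Form $\boldsymbol\Omega'$ by setting some entries to zero, using a rule that depends only on $(|\omega_{ij}|)$. Suppose that every row and column of $\boldsymbol\Omega'$ has squared norm at most 10. Then $\mathbb E(\|\boldsymbol\Omega'\|-C_2)_+\le C_2/M$ for an absolute constant $C_2$.*

*Proof.* Let $\ell=1+\lfloor\log M\rfloor$, and regard the entries as weights $\omega_e$ on the edges of a complete bipartite graph. Expand $\operatorname{tr}\{(\boldsymbol\Omega'\boldsymbol\Omega'^{\rm T})^\ell\}$ over closed walks of length $2\ell$ that start at a row. Given the absolute values, the signs are independent. Only walks that use every edge an even number of times therefore contribute to the mean.

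Classify each step of a walk by the edge it takes:

- (a) an unused edge to an unvisited vertex;
- (b) an unused edge to a visited vertex;
- (c) an edge already used a positive even number of times;
- (d) an edge already used an odd number of times.

For any walk $W$, closed or not, with edge set $E(W)$, put

$$
X(W)=\prod_{\text{steps of types (a)–(c)}}\omega_e^2\ \cdot\ \mathbf 1\Big\{\sum_{e\in E(W),\,e\ni x}\omega_e^2\le10\text{ for every vertex }x\Big\}.
$$

A contributing walk has exactly $\ell$ steps of type (d), and its term in the trace is at most $X(W)$.

Fix a sequence of types with $\ell$ steps of type (d) and $m$ steps of type (b). Let $\Sigma_k$ be the sum of $\mathbb EX(W)$ over walks of length $k$ that follow its first $k$ symbols. Then $\Sigma_0\le8M$. When a walk is extended, the indicator can only decrease, and the weight of an unused edge is independent of $X(W)$. Consequently, $\Sigma_{k+1}$ is at most $\Sigma_k$ times

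$$
8,\qquad2\ell/M,\qquad10,\qquad2m+1
$$

for a step of type (a), (b), (c) or (d), respectively.

The first two factors follow from $\mathbb E\omega_e^2\le1/M$, as there are at most $8M$ and $2\ell$ possible destinations. The third follows from the indicator in $X(W)$. For the fourth, the edges used an odd number of times split into edge-disjoint cycles and at most one path, which joins the endpoints of $W$. These cycles are linearly independent in the cycle space of the visited graph, whose dimension is at most $m$. At most $2m+1$ such edges therefore meet the current vertex.

There are at most $4^{2\ell}$ sequences of types, so

$$
\mathbb E\|\boldsymbol\Omega'\|^{2\ell}\le8M\cdot160^\ell\max_{0\le m\le\ell}(2\ell/M)^m(2m+1)^\ell.
$$

Since $M\ge e^{\ell-1}$, we have $2\ell/M\le4e^{-\ell/2}$. The maximum is thus at most $4^\ell\max_m\{(2m+1)e^{-m/2}\}^\ell\le8^\ell$. Since $M<e^\ell$, we obtain $\mathbb E\|\boldsymbol\Omega'\|^{2\ell}\le(C_2/e)^{2\ell}$ for an absolute constant $C_2$. The lemma follows from $(x-C_2)_+\le C_2(x/C_2)^{2\ell}$. ∎

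**Lemma S4.** *Let $1\ge p_1\ge\dots\ge p_n>0$. For $(i,j)\in[\![n]\!]\times[\![M]\!]$, let the $\phi_{ij}$ be independent centered random functions that vanish at zero and satisfy (6) with $p_i$ in place of $p_{c(i)}$. Put $C_1=2C_2$, $\widetilde B_{ij}=(p_i/M)^{1/2}B_{ij}$ and*

$$
\Phi=\sup_{\|\mathbf B\|_\infty\le1}\Big\{\frac1M\sum_{i,j}p_i\phi_{ij}(B_{ij})-C_1\|\widetilde{\mathbf B}\|_*\Big\}.
$$

*Then $\mathbb Ee^{\Phi/4}\le e^n$. If $n\le8M$, then $\mathbb Ee^{\Phi/4}$ is at most an absolute constant.*

*Proof.* Expose the $\phi_{ij}$ one at a time. The martingale difference of $\Phi$ at $(i,j)$ is at most $(p_i/M)(\xi_{ij}+\mathbb E\xi_{ij})$ in absolute value. By (6), its conditional $k$th absolute moment is at most $k!(2/M)^k$. Therefore

$$
\mathbb Ee^{(\Phi-\mathbb E\Phi)/4}\le\Big\{1+\sum_{k\ge2}(2M)^{-k}\Big\}^{nM}\le e^{n/(2M)}.
$$

Since $\mathbb E\Phi\le M^{-1}\sum_{i,j}p_i\mathbb E\xi_{ij}\le n$, the first claim follows. It remains to bound $\mathbb E\Phi$ by a constant when $n\le8M$.

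Let $\varepsilon_{ij}$ be independent uniform signs. Symmetrization, with the penalty split equally between the two copies, shows that replacing $\phi_{ij}$ by $2\varepsilon_{ij}\phi_{ij}$ does not decrease $\mathbb E\Phi$. Next we use the contraction argument of Ledoux and Talagrand (1991). For a bounded function $f$ and a $\xi$-Lipschitz function $\phi$,

$$
\begin{aligned}
\mathbb E_\varepsilon\sup_{\mathbf B}\{f(\mathbf B)+\varepsilon\phi(B_{ij})\}&\le\tfrac12\sup_{\mathbf B,\mathbf B'}\{f(\mathbf B)+f(\mathbf B')+\xi|B_{ij}-B'_{ij}|\}\\
&=\mathbb E_\varepsilon\sup_{\mathbf B}\{f(\mathbf B)+\varepsilon\xi B_{ij}\}.
\end{aligned}
$$

Apply this to each entry, and set $\omega_{ij}=\varepsilon_{ij}\xi_{ij}(p_i/M)^{1/2}$. Then

$$
\mathbb E\Phi\le2\,\mathbb E\sup_{\|\mathbf B\|_\infty\le1}\{\langle\boldsymbol\Omega,\widetilde{\mathbf B}\rangle-C_2\|\widetilde{\mathbf B}\|_*\}. \tag{12}
$$

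By (6),

$$
\mathbb E|\omega_{ij}|\le\sqrt{p_i/M},\qquad\mathbb E\omega_{ij}^2\le\frac1M,\qquad\mathbb E|\omega_{ij}|^3\le\frac{\sqrt{p_i/M}}{p_iM},\qquad\mathbb E\omega_{ij}^4\le\frac1{p_iM^2}.
$$

Form $\boldsymbol\Omega'$ by keeping $\omega_{ij}$ exactly when

$$
|\omega_{ij}|\le1,\qquad\sum_{j'<j}\omega_{ij'}^2\le2,\qquad\sum_{i'<i}\omega_{i'j}^2\le9.
$$

Considering the last kept entry in each row and column shows that Lemma S3 applies. The second and third conditions are independent of $\omega_{ij}$. By Chebyshev's inequality, they fail with probabilities at most $1/(p_iM)$ and $8/(p_iM)$, where the latter bound uses $p_{i'}\ge p_i$ for $i'<i$. The entries with $|\omega_{ij}|>1$ are handled by the third moment. Together these give

$$
\mathbb E|\omega_{ij}-\omega'_{ij}|\le\frac{10\sqrt{p_i/M}}{p_iM},\qquad\sum_{i,j}\sqrt{p_i/M}\ \mathbb E|\omega_{ij}-\omega'_{ij}|\le\frac{10n}M\le80.
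$$

Finally, $\|\widetilde{\mathbf B}\|_*\le\sqrt{Mn}\le3M$. Hence (12) and Lemma S3 yield

$$
\mathbb E\Phi\le160+6M\,\mathbb E(\|\boldsymbol\Omega'\|-C_2)_+\le160+6C_2.\qquad∎
$$

The last lemma reduces the survey to the independent case. Comparing sampling schemes through convex functions is an idea of Hoeffding (1963).

**Lemma S5.** *Under Assumptions 1 and 2, inequality (7) holds for every regular array and every nonrandom $\lambda>0$.*

*Proof.* Put $t_0=C_1b\sqrt\lambda$, so that $t=2t_0$.

*Independent selection of clusters.* For $T\subset[\![K]\!]$ and $i\in U_c$, let

$$
v(T)_i=\frac{a_i}{\pi_c\pi_{i|c}}\mathbf 1\{c\in T,\ i\in s_c,\ \lambda_c\le\lambda\},
$$

so that $v^\lambda=v(\mathcal S)$. Condition on $\mathcal F$ and on all the $s_c$. The hypothesis of Lemma S2 holds with $\rho_c=1\wedge b\pi_c$, as one sees by dropping from $T$ the clusters with $b\pi_c>1$. For $z\ge0$, take $\mathcal A=\{T:F_{t_0}(v(T),\bar u)\le z\}$. If $\mathcal S$ is covered by two members of $\mathcal A$, then Lemma S1 gives $F_t(v^\lambda,\bar u)\le2z$. Thus, with $v^\circ=v(\mathcal S^\circ)$,

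$$
\mathbb P\{F_t(v^\lambda,\bar u)>2z\}\le2\,\mathbb P\{F_{t_0}(v^\circ,\bar u)>z\}. \tag{13}
$$

Let $G(v,u)=\exp\{F_{t_0}(v,u)/(4b^2\lambda)\}$. This function is convex and nondecreasing in each argument. We show that $\mathbb EG(v^\circ,\bar u)$ is at most an absolute constant.

*One subject per cluster.* The nonrandom set

$$
\mathcal C=\{c:A_c\le\lambda p_c,\ \kappa_c\le\lambda\}
$$

contains every cluster with $\lambda_c\le\lambda$. If it is empty, there is nothing to prove. Otherwise, applying $\kappa_c\le\lambda$ to a member with the smallest $p_c$ gives

$$
\sum_{c\in\mathcal C}\frac{A_c}{\lambda p_c}\le M. \tag{14}
$$

Given $\mathcal F$, the subvectors $(v^\circ_i)_{i\in U_c}$ are independent across clusters. By Assumption 1 and the choice of $\rho_c$,

$$
\sum_{i\in U_c}v_i^\circ\le b\lambda p_c,\qquad\mathbb E(v_i^\circ\mid\mathcal F)\le ba_i.
$$

Independently for each $c\in\mathcal C$, round this subvector as follows. With probability $v_i^\circ/(b\lambda p_c)$, put weight $b\lambda p_c$ on subject $i$ alone. With the remaining probability, use the zero vector. The rounded vector has conditional mean $v^\circ$, so by Jensen's inequality the mean of $G$ does not decrease.

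Given $\mathcal F$, the rounded clusters are still independent, and subject $i\in U_c$ is chosen with probability at most $a_i/(\lambda p_c)$. Raise each of these probabilities to exactly $a_i/(\lambda p_c)$, taking the mass from the zero vector. This is possible because $A_c\le\lambda p_c$. By monotonicity, the mean of $G$ again does not decrease. The conditional law of the resulting vector $v^*$ does not involve $\mathcal F$, so $v^*$ is independent of the population.

*One question per module.* Independently in each module $Q_m$, choose one question uniformly and give it weight $|Q_m|/L$. This random vector has mean $\bar u$. Raise its nonzero weights to $b/M$, and call the result $u^*$. Convexity and monotonicity in $u$, together with the previous step, give

$$
\mathbb EG(v^\circ,\bar u)\le\mathbb EG(v^*,u^*).
$$

*The independent case.* Condition on $(v^*,u^*)$, and let $n^*$ be the number of chosen subjects. The chosen entries lie in distinct blocks, so they are independent by Assumption 2. After ordering the chosen subjects by decreasing $p_c$, we have $F_{t_0}(v^*,u^*)=b^2\lambda\Phi$, with $\Phi$ as in Lemma S4 for $n=n^*$.

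By (14), $n^*$ is a sum of independent indicators with mean at most $M$. Hence

$$
\mathbb E\big(e^{n^*}\mathbf 1\{n^*>8M\}\big)\le e^{-8M}\mathbb Ee^{2n^*}\le e^{(e^2-9)M}\le1.
$$

Lemma S4 now gives $\mathbb EG(v^*,u^*)\le C_4$ for an absolute constant $C_4$. By (13) and Markov's inequality,

$$
\mathbb P\{F_t(v^\lambda,\bar u)>8b^2\lambda y\}\le2C_4e^{-y}.
$$

Replacing $y$ by $y+\log(2C_4)$ proves (7). ∎
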